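# Fully dynamic influence maximization on degree-normalized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng (NeurIPS 2021) showed that a near-optimal seed set can be maintained cheaply while a social network grows, and that deletions make this impossible in general under the Strong Exponential Time Hypothesis (SETH). We show that this barrier disappears in the two degree-normalized benchmark models of Kempe, Kleinberg and Tardos, where the network is an arbitrary *undirected* multigraph and an edge influences an endpoint $v$ with weight $1/\deg(v)$.

For any oblivious sequence of polynomially many insertions and deletions, we maintain a $(1-1/e-\epsilon)$-approximate set of $k$ seeds with high probability. The expected amortized time is $\mathrm{poly}(\log n,\epsilon^{-1})$ under Linear Threshold diffusion, for every $k$. It is $\min\{k,n^{2/3}\}\cdot\mathrm{poly}(\log n,\epsilon^{-1})$ under Independent Cascade diffusion (the weighted cascade model).

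The cascade result sits exactly at a computational threshold. If the probabilities are multiplied by any constant $c>1$, then randomized SETH rules out a $2^{-(\log n)^{1-o(1)}}$-approximation in amortized time $n^{1-\Omega(1)}$, even for $k=1$.

## 1 Introduction

Influence maximization (IM) asks for $k$ users of a social network whose activation starts the largest expected cascade [12]. In dynamic influence maximization (DIM), users and links come and go, and a good seed set must be available after every change.

Peng [16] gave a $(1-1/e-\epsilon)$-approximation with amortized time $k\cdot\mathrm{poly}(\log n,\epsilon^{-1})$ for growing networks. He also proved that, under SETH, deletions force nearly linear update time even for very weak approximations. This holds in the Independent Cascade (IC) model, and in the Linear Threshold (LT) model when seeds must come from a prescribed set. He asked whether mild assumptions make the fully dynamic problem tractable.

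The hard instances choose both the graph and the probabilities. In standard benchmarks, the graph determines the probabilities. Kempe, Kleinberg and Tardos [12] take an undirected co-authorship multigraph and let each edge at $v$ influence $v$ with weight $1/\deg(v)$. This gives the *uniform LT model* and the *weighted cascade model*. Cascades in these models can have polynomial size, and one edge update changes every probability at its two endpoints. We ask:

*Can a $(1-1/e-\epsilon)$-approximation be maintained in these models, under deletions, as cheaply as in a growing network?*

**Our contribution.** The answer is yes on undirected networks, against an oblivious adversary. No assumption is made on degrees, expansion or the size of the optimum.

- Under LT, the expected amortized time is polylogarithmic for every $k$ (Theorem 3.1). This follows from a bound for arbitrary *directed* LT networks. There, updating a link of weight $w$ into a user $v$ costs $\tilde O(1+w\,\sigma(v))$, where $\sigma(v)$ is the influence of $v$.
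- Under weighted cascade, the expected amortized time is $\tilde O(\min\{k,n^{2/3}\})$ (Theorem 3.2). Up to polylogarithmic factors, this is no more than the insertion-only bound of [16].
- With cascade probabilities $c/\deg(v)$ for any constant $c>1$, the lower bound of [16] returns at full strength, on simple undirected graphs (Theorem 4.3).

The main new ingredient is a description of reverse reachable sets in the weighted cascade model that holds on every undirected graph (Lemmas 3.9 and 3.10).

**Related work.** Fast static algorithms use the reverse reachable (RR) sets of Borgs et al. [5]. Seddighin [17] and Zhang [20] recently obtained nearly linear time for every $k$. The two models studied here remain APX-hard [18]. General dynamic submodular maximization cannot supply our ratio, since beating $1/2$ requires polynomially many oracle queries per update [7].

The closest algorithms are those of Ohsaka et al. [15] and Yang et al. [19], which repair RR sets after an update. We use their repair rules, and the count of rerouted LT samples in Lemma 3.7 appears in [19]. Their costs depend on the sizes of the samples, and they give no polylogarithmic bound for maintaining a seed set.

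We also borrow lazy greedy evaluation [14], periodic recomputation of a stable objective [10], and a differential inequality of Aizenman and Newman [3]. Setting aside a few seeds to absorb expensive samples is an idea from [9, 20], which we use only in the analysis.

## 2 Preliminary

**Diffusion models.** We draw arcs against the direction of influence, so an arc $x\to z$ means that $z$ can activate $x$. Each arc $e$ has a number $p_e\in[0,1]$.

In the IC model, each arc is *live* independently with probability $p_e$. In the LT model, the numbers on the arcs leaving a node sum to at most $1$. Each node independently makes at most one of these arcs live, choosing $e$ with probability $p_e$.

**Influence maximization.** The RR set $R_a$ consists of the nodes reachable from $a$ along live arcs, including $a$. Under LT it is a path. The influence spread is [12, 5]
$$\sigma(S)=\sum_{a\in V}\Pr[R_a\cap S\neq\emptyset].$$
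Write $\sigma(v)=\sigma(\{v\})$, $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$ and $\rho(a)=\mathbb E|R_a|$. Submodularity gives $\sigma(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}$. Note that $\sigma(x)$ does not depend on the arcs leaving $x$.

**Definition 2.1 (Normalized network).** A normalized network is a loopless undirected multigraph with degrees $d_x$. Each edge $e=\{x,z\}$ yields two arcs. The arc $x\to z$ has probability $\alpha_{e,x}/d_x$, where $\alpha_{e,x}\in[0,1]$ is fixed when $e$ is inserted.

Taking $\alpha\equiv1$ gives the uniform LT and weighted cascade models. The next bound is known [13, 18], and we include its short proof.

**Lemma 2.2.** In a normalized network, $\sigma(v)\le d_v+1$ under both models.

*Proof.* A simple path $a=x_0,\dots,x_j=v$ with specified edges is live with probability at most $\prod_{i<j}1/d_{x_i}$. This is $d_v/d_a$ times the probability that the simple random walk $X_0=v,X_1,\dots$ begins with the reversed path. Hence
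$$\sigma(v)-1\le d_v\sum_{i\ge1}\mathbb E\big[\mathbf 1\{X_0,\dots,X_i\text{ distinct}\}/d_{X_i}\big].$$
The $i$-th term is the probability that the walk first repeats a node by going straight back along its $i$-th edge. These events are disjoint. ∎

**Dynamics of network.** The network starts empty. An update to a normalized network inserts or deletes an edge or an isolated node. A node with edges is deleted by first deleting its edges, which is charged to their insertions.

For general directed LT networks we use the parametrization of [19]. Each node $x$ puts nonnegative masses on its arcs and on a "stop" option, and chooses proportionally to them. It stops if all masses are zero. An update inserts or deletes an isolated node, or changes one mass at $x$ by an amount $\delta$. The *impact* of a mass change is
$$\mu=\sigma(x)\,|\delta|/W,$$
where $W$ is the larger of the total masses at $x$ before and after. Node updates have impact $0$.

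In the model of [16], inserting or deleting an arc of weight $w$ moves mass $w$ between that arc and "stop". Performing the increase first, this is two updates, each of impact at most $w\,\sigma(x)$.

**Lemma 2.3.** An edge update in a normalized LT network consists of at most four mass changes, each of impact at most $3$.

*Proof.* At each endpoint $x$, the edge contributes mass $\alpha_{e,x}$ to an arc and $1-\alpha_{e,x}$ to "stop". Handle the endpoints in turn. Since $\sigma(x)$ does not depend on the arcs leaving $x$, it has its old value at the first endpoint and its new value at the second. Let $d$ be the larger of the old and new degrees of $x$. Then $\sigma(x)\le d+1$ and $|\delta|/W\le 1/\max\{1,d-1\}$. ∎

**Conventions.** The number of nodes is at most $n$. There are $\mathrm{poly}(n)$ updates, fixed independently of the algorithm's coins. We may assume $1/n\le\epsilon\le1/100$.

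The notation $\tilde O$ and $\tilde\Omega$ hides factors $\mathrm{poly}(\log n,\epsilon^{-1})$. "W.h.p." means with probability $1-n^{-C}$ for any desired constant $C$. Failure events cost only polynomial time, so they do not affect expected running times. Arithmetic and sampling from standard distributions take unit time.

## 3 Fully dynamic influence maximization on a normalized network

**Theorem 3.1.** There is a fully dynamic algorithm for directed LT networks that w.h.p. maintains a $(1-1/e-\epsilon)$-approximate seed set at all times. It processes $t$ updates of impacts $\mu_1,\dots,\mu_t$ in expected time $\tilde O(t+\sum_i\mu_i)$. On normalized networks, its expected amortized time is $\tilde O(1)$.

**Theorem 3.2.** There is a fully dynamic algorithm for normalized IC networks that w.h.p. maintains a $(1-1/e-\epsilon)$-approximate seed set at all times, in expected amortized time $\tilde O(\min\{k,n^{2/3}\})$.

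**Technique overview.** Let $\tau\approx\mathrm{OPT}/k$, and sample RR sets at rate $\tilde O(1/\tau)$ per node. A hub lies in many samples, but an edge update disturbs only a $1/d_v$ fraction of them. By Lemma 2.2 these effects cancel, so a solution stays good for about $\epsilon\,\mathrm{OPT}$ updates. We must therefore recompute in time comparable to $\mathrm{OPT}$, which may be far smaller than the network.

Under LT, we show that every RR path can be cut after $\tilde O(\tau)$ nodes at little loss. Greedy hits $\tilde O(k)$ samples, so it can afford to read all of them.

Under IC, a typical sample containing a given seed can have about $\tau^2$ nodes, which is too many to read. We show that two such samples share only $\tilde O(\tau)$ nodes. A lazy greedy algorithm that forgives one stale entry per node then pays only for pairwise intersections.

### 3.1 Reducing DIM to occasional coverage computations

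A *scale* is a power of two $\tau\in[1,2n)$. For each scale, Sections 3.2 and 3.3 define a *shortened* RR set of $a$, which is a random subset of $R_a$ containing $a$. Let $\sigma_\tau\le\sigma$ and $\mathrm{OPT}_\tau$ be the resulting spread and optimum. We will prove that
$$\mathrm{OPT}_\tau\le10k\tau\quad\Longrightarrow\quad\mathrm{OPT}\le(1+3\epsilon)\,\mathrm{OPT}_\tau.\tag{1}$$

Let $T=\Theta(\epsilon^{-2}\log n)$ with a large constant. At every scale, each node is the root of a $\mathrm{Poisson}(T/\tau)$ number of independent shortened RR sets, called *samples*. Each node keeps a list of the samples containing it, and a heap orders the nodes by list length.

Let $\hat\sigma_\tau(S)$ be $\tau/T$ times the number of samples that $S$ hits. Let $\widehat{\mathrm{OPT}}_\tau$ be its maximum over $|S|\le k$.

**Lemma 3.3.** W.h.p., at all times and scales and for all $|S|\le k$,
$$|\hat\sigma_\tau(S)-\sigma_\tau(S)|\le\epsilon\max\{\sigma_\tau(S),k\tau\}.$$

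*Proof.* The number of samples hit is Poisson with mean $T\sigma_\tau(S)/\tau$. The bound fails for a fixed set with probability at most $2e^{-\epsilon^2kT/3}$, and there are at most $(n+1)^k$ sets. ∎

The following procedure is called only when $|V|>k$. Its changes to the lists are undone when it returns.

> **Cover**$(\tau)$
> 1. If some list has length at least $4kT$, return *high*. Otherwise set $S\leftarrow\emptyset$.
> 2. While $|S|<k$:
>    - Take $x\notin S$ with the longest list, of length $h$.
>    - Delete from this list the samples already hit by $S$. Let $g$ entries remain.
>    - If $g\ge(1-\epsilon)h-1$, add $x$ to $S$ and mark these $g$ samples as hit.
>    - If at least $4kT$ samples are hit, return *high*.
> 3. Return *low* and $S$.

**Lemma 3.4.** If Cover returns *high*, then $\widehat{\mathrm{OPT}}_\tau\ge4k\tau$. If it returns *low*, then
$$(1-1/e-\epsilon)\,\widehat{\mathrm{OPT}}_\tau-\epsilon k\tau\le\hat\sigma_\tau(S)<4k\tau.$$
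If every sample has at most $s$ nodes and any two samples share at most $I$ nodes, it runs in time $\tilde O(k+\min\{ks,k^2I\})$.

*Proof.* The first claim is immediate. List lengths bound marginal gains from above. So each accepted node gains at least $1-\epsilon$ times the best marginal gain, minus one sample. The usual greedy recursion gives ratio $1-e^{-(1-\epsilon)}$, with an additive loss of $k\le\epsilon kT$ samples.

An accepting scan has $h\le(g+1)/(1-\epsilon)$, so these scans cost $\tilde O(k)$ in total. A rejecting scan deletes more than $\epsilon h+1$ entries, and hence at least two. We charge its cost to those entries. Each is a pair $(x,R)$, where $R$ is one of fewer than $4kT$ hit samples and $x\in R$ also lies in another hit sample. There are at most $\min\{4kTs,(4kT)^2I\}$ such pairs. ∎

**The algorithm.** Samples are maintained at all scales, and the output is recomputed in *phases*.

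To start a phase, call Cover at the previous phase's scale, which is initially $1$. Move up or down one scale at a time until reaching a low scale $\tau$ such that $\tau=1$ or $\tau/2$ is high. The top scale is low w.h.p.

Output the set returned at $\tau$, dropping any node that is later deleted. The phase ends once samples at scale $\tau$ have been created, deleted or modified $\epsilon kT$ times. If a phase is due while $|V|\le k$, output $V$ and wait until $|V|>k$.

**Lemma 3.5.** Assume (1). W.h.p., each phase starts with $k\tau\le\mathrm{OPT}\le8k\tau$, and the output is always $(1-1/e-O(\epsilon))$-approximate. Moreover, if $t$ updates cause $M_\tau$ sample changes at scale $\tau$, then w.h.p.
$$\sum_{\text{phases}}k\tau\le t+\sum_\tau\frac{\tau M_\tau}{\epsilon T}.\tag{2}$$

*Proof.* Assume the event of Lemma 3.3. At the start of a phase, Lemma 3.4 gives $\widehat{\mathrm{OPT}}_\tau\le6.5k\tau$. During the phase, $\hat\sigma_\tau(S)$ and $\widehat{\mathrm{OPT}}_\tau$ move by at most $\epsilon k\tau$. Thus $\mathrm{OPT}_\tau\le7k\tau$ throughout, so (1) applies and $\mathrm{OPT}\le8k\tau$.

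At the start we also have $\mathrm{OPT}\ge k\tau$. For $\tau=1$ this holds because $|V|>k$, and otherwise it holds because $\tau/2$ is high.

By (1) and Lemma 3.3, $\mathrm{OPT}$ stays within $O(\epsilon k\tau)$ of $\widehat{\mathrm{OPT}}_\tau$, and it stays above $k\tau/2$. Also $\sigma(S)\ge\hat\sigma_\tau(S)-O(\epsilon k\tau)$. The ratio now follows from Lemma 3.4.

Each finished phase accounts for at least $\epsilon kT$ changes at its scale. The unfinished phase started with $k\tau\le\mathrm{OPT}\le|V|\le t$. This proves (2). ∎

### 3.2 The Linear Threshold model

Set $\lambda=\lceil\log_2n\rceil+1$, $\Delta=\lceil80\lambda\tau/\epsilon\rceil$ and $\ell=4\lambda^2\Delta=\tilde O(\tau)$. A shortened RR set consists of the first $\ell$ nodes of the RR path. The next two lemmas are proved in Appendix B.

**Lemma 3.6.** Implication (1) holds in every LT network.

**Lemma 3.7.** At scale $\tau$, the samples can be maintained with their exact distribution. An update of impact $\mu$ changes at most $(1+\mu)T/\tau$ samples in expectation and takes expected time $\tilde O(1+\mu)$.

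*Proof of Theorem 3.1.* Correctness follows from Lemmas 3.5 and 3.6, after rescaling $\epsilon$.

By Lemma 3.4 with $s=\ell$, a call to Cover$(\tau)$ takes time $\tilde O(k\tau)$. Starting a phase visits no scale above the larger of the old and new phase scales. All recomputations therefore cost $\tilde O(\sum_{\text{phases}}k\tau)$.

By (2) and Lemma 3.7, this is $\tilde O(t+\sum_i\mu_i)$ in expectation, and so is the cost of maintaining the samples. For normalized networks, apply Lemma 2.3. ∎

### 3.3 The Independent Cascade model

For a normalized IC network, let $L=\max_a\rho(a)$. The four lemmas below are proved in Appendix C.

**Lemma 3.9.** Let $R,R'$ be independent RR sets with arbitrary roots in a normalized IC network, and let $A$ be a fixed set of nodes. W.h.p.,
$$|R|=\tilde O(L^2),\qquad|R\cap R'|=\tilde O(L),\qquad|R\cap A|=\tilde O\big(\sqrt{|A|L}\big).$$

The next lemma says that large RR sets force a large optimum, which pays for handling them.

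**Lemma 3.10.** In a normalized IC network, $L=\tilde O(n^{1/3})$ and $L\min\{k,L\}=\tilde O(\mathrm{OPT})$.

At scale $\tau$, put $\ell=40k\tau/\epsilon$. Let $G_\tau$ be the network with all probabilities multiplied by $1-1/\ell$. It is again normalized, and its RR sets serve as the shortened RR sets.

**Lemma 3.11.** Implication (1) holds for this choice.

**Lemma 3.12.** At scale $\tau$, the samples can be maintained with their exact distribution. An update changes $O(T/\tau)$ samples in expectation and takes expected time $\tilde O(\min\{k,n^{1/3}\})$.

*Proof of Theorem 3.2.* Correctness follows from Lemmas 3.5 and 3.11, after rescaling $\epsilon$.

Apply Lemmas 3.9 and 3.10 to each $G_\tau$, with a union bound over pairs of samples. By Lemma 3.4, w.h.p. a call to Cover at any scale takes time
$$\tilde O\big(kL\min\{k,L\}\big)=\tilde O\big(k\min\{\mathrm{OPT},n^{2/3}\}\big).$$
A phase of scale $\tau$ starts with $\mathrm{OPT}\le8k\tau$. Starting it therefore costs $\tilde O(\min\{k,n^{2/3}\})\cdot k\tau$.

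By (2) and Lemma 3.12, the expected sum of $k\tau$ over all phases is $\tilde O(t)$. Lemma 3.12 also bounds the maintenance cost. ∎

## 4 Hardness above the normalization

We use the hypothesis and the source problem of [16], in their randomized form.

**Conjecture 4.1 (Randomized SETH, after [11]).** For each $\delta>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)N})$.

**Theorem 4.2 ([1, 2, 6]; see [16, Theorem 4.2]).** Assume Conjecture 4.1 and fix $\delta>0$. For some $m=N^{o(1)}$ and $t=2^{(\log N)^{1-o(1)}}$, no bounded-error $O(N^{2-\delta})$-time algorithm distinguishes the following cases, given families $\mathcal A,\mathcal B$ of $N$ subsets of $[m]$.

- **YES.** $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$.
- **NO.** $|A\cap B|<|B|/t$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

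**Theorem 4.3.** Assume Conjecture 4.1, and fix $c>1$ and $\delta>0$. Consider the IC model on undirected graphs in which each arc $x\to z$ has probability $\min\{1,c/d_x\}$. For some ratio $2^{-(\log n)^{1-o(1)}}$, no fully dynamic algorithm with expected amortized time $O(n^{1-\delta})$ attains that ratio with probability $2/3$ at each step. This holds for $k=1$ and simple graphs with $n^{1+o(1)}$ edges.

The reduction in [16] relies on directed edges of probability one. We simulate these by undirected gadgets of polylogarithmic size. Since $c>1$, a clique amplifies any signal that enters it. A sparse connection from a small clique to a much larger one is easy to cross forwards and hard to cross backwards. Appendix D gives the proof.

## 5 Discussion

On undirected networks, the uniform LT and weighted cascade models admit efficient fully dynamic algorithms. Under randomized SETH, the normalization in the cascade model cannot be relaxed by any constant factor.

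The results have three limits.

1. For arbitrary directed LT networks, Theorem 3.1 is instance-sensitive. It gives no useful worst-case bound when updates have large impact.
2. We do not know whether the factor $\min\{k,n^{2/3}\}$ in Theorem 3.2 can be removed.
3. Our arguments do not cover adaptive adversaries, or undirected IC networks with one common edge probability.

## References

[1] A. Abboud, R. Addanki, F. Grandoni, D. Panigrahi, B. Saha. Dynamic set cover: improved algorithms and lower bounds. STOC 2019.

[2] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[3] M. Aizenman, C. M. Newman. Tree graph inequalities and critical behavior in percolation models. J. Stat. Phys., 1984.

[4] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. J. Appl. Probab., 1985.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

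[6] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018.

[7] X. Chen, B. Peng. On the complexity of dynamic submodular maximization. STOC 2022.

[8] G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.

[9] Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: efficient reverse reachable set generation with bound tightened. SIGMOD 2020.

[10] M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. FOCS 2013.

[11] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. JCSS, 2001.

[12] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[13] Y. Lim, A. Ozdaglar, A. Teytelboym. A simple model of cascades in networks. Manuscript, 2015.

[14] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. Optimization Techniques, 1978.

[15] N. Ohsaka, T. Akiba, Y. Yoshida, K. Kawarabayashi. Dynamic influence analysis in evolving networks. PVLDB, 2016.

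[16] B. Peng. Dynamic influence maximization. NeurIPS 2021. arXiv:2110.12602.

[17] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[18] G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: toward closing the $(1-1/e)$ gap. ACM TEAC, 2020.

[19] Y. Yang, Z. Wang, J. Pei, E. Chen. Tracking influential nodes in dynamic networks. arXiv:1602.04490.

[20] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## A Probabilistic tools

We use Chernoff bounds and three standard facts about independent arcs [8, Chapter 2].

- **Harris's inequality.** Increasing events are positively correlated, and so are decreasing events.
- **The BK inequality** [4]. The probability that increasing events occur on disjoint sets of live arcs is at most the product of their probabilities.
- **Russo's formula.** If arc $e$ is live with probability $\theta p_e$ and $\mathcal E$ is increasing, then $\theta\frac{d}{d\theta}\Pr[\mathcal E]$ is the expected number of live arcs pivotal for $\mathcal E$.

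**Lemma A.1.** Let $X_1,X_2,\ldots\in[0,1]$ be a finite adapted sequence with conditional means $m_i$. W.h.p.,
$$\textstyle\sum_iX_i\le2\sum_im_i+O(\log n)\qquad\text{and}\qquad\sum_im_i\le2\sum_iX_i+O(\log n).$$

*Proof.* Apply Markov's inequality to the supermartingales $\exp(\sum_i(X_i-(e-1)m_i))$ and $\exp(\sum_i((1-1/e)m_i-X_i))$. ∎

We also use the following bound. A given $s$-element subset of $A$ is hit by $k$ independent uniform draws from $A$ with probability at least
$$\tfrac12\min\{1,ks/|A|\}.\tag{3}$$

## B Missing proofs from Section 3.2

*Proof of Lemma 3.6.* Suppose an RR path has been revealed up to a node $y$. Its continuation is a fresh RR path from $y$ that also stops on meeting the earlier part. So the number of nodes from $y$ onward is stochastically at most $|R_y|$.

**Step 1: few nodes typically have long paths.** For $0\le j\le\lambda$, let
$$A_j=\{x:\Pr[|R_x|\ge j\Delta]\ge j/(2\lambda)\}.$$
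Then $V=A_0\supseteq\dots\supseteq A_\lambda$. We claim that $|A_\lambda|\le40\lambda k\tau$.

If $A_\lambda\ne\emptyset$, then $|A_j|\le2|A_{j+1}|$ for some $j<\lambda$, because $2^\lambda>n$. Fix $x\in A_{j+1}$. Consider the event that its path has at least $(j+1)\Delta$ nodes and leaves $A_j$ within its first $\Delta$ nodes. Stopping at the first node outside $A_j$ shows that this event has probability at most $j/(2\lambda)$.

Hence, with probability at least $1/(2\lambda)$, the path begins with $\Delta$ nodes of $A_j$. Draw $k$ random seeds from $A_j$. By (3),
$$10k\tau\ge\mathrm{OPT}_\tau\ge\frac{|A_{j+1}|}{4\lambda}\min\Big\{1,\frac{k\Delta}{|A_j|}\Big\}\ge\frac{\min\{|A_{j+1}|,\,k\Delta/2\}}{4\lambda}.$$
Since $k\Delta/(8\lambda)>10k\tau$, we get $|A_\lambda|\le|A_{j+1}|\le40\lambda k\tau$.

**Step 2: a few extra seeds catch the long paths early.** Divide the first $\ell$ positions of a path into $2\lambda$ blocks of length $2\lambda\Delta$. Suppose the path visits a node outside $A_\lambda$ in the first half of a block. Then it completes that block with conditional probability at most $1/2$.

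So, except with probability $2^{-2\lambda}\le n^{-2}$, one of two things happens. Either the path has fewer than $\ell$ nodes, or its first $\ell$ nodes include $\lambda\Delta$ nodes of $A_\lambda$.

Let $Z$ contain each node of $A_\lambda$ independently with probability $2/\Delta$. Then $\mathbb E|Z|\le\epsilon k$. Also, $Z$ misses any given $\lambda\Delta$ nodes of $A_\lambda$ with probability at most $e^{-2\lambda}\le n^{-2}$. For an optimal set $O$,
$$\mathrm{OPT}-2/n\le\mathbb E\,\sigma_\tau(O\cup Z)\le\mathbb E[1+|Z|/k]\,\mathrm{OPT}_\tau\le(1+\epsilon)\,\mathrm{OPT}_\tau.$$
The middle step uses submodularity of $\sigma_\tau$. Finally, $2/n\le2\epsilon\,\mathrm{OPT}_\tau$. ∎

*Proof of Lemma 3.7.* A node update creates or deletes $T/\tau$ singleton samples in expectation.

For mass changes we follow [19]. Each sample stores the option chosen at each of its nodes, and each option lists the samples that chose it.

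- If an option at $x$ gains mass $\delta$, every sample containing $x$ switches to it independently with probability $\delta/W$.
- If an option of mass $a$ loses mass $\delta$, every sample that chose it redraws from the new distribution, independently with probability $\delta/a$.

In both cases the choice at $x$ gets its new law, conditionally on the path up to $x$. The law of that prefix does not depend on the masses at $x$. The remainder of each selected path is generated afresh, in time $\tilde O(\ell)$. So the samples keep their exact distribution.

The expected number of selected samples is $(T/\tau)\,\sigma_\tau(x)\,\delta/W\le\mu T/\tau$. With the lists stored as arrays, geometric skips find them in time proportional to their number plus one. The time bound follows from $\ell=\tilde O(\tau)$. ∎

## C Missing proofs from Section 3.3

We generate an RR set by breadth-first search, examining arcs one at a time. When $x$ is processed, each of its $d_x$ arcs *fires* with probability $1/d_x$. A fired arc is live with probability $\alpha_{e,x}$. A fired arc is *wasted* if it does not discover a new node.

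Suppose $q$ nodes are queued between two processing steps, and $N$ nodes are processed from then on. Exactly $N-q$ fired arcs discover nodes, while each processed node fires at most one arc in expectation. By Wald's identity, conditionally on the past,
$$\mathbb E[\text{number of arcs wasted from then on}]\le q.\tag{4}$$

*Proof of Lemma 3.9.*

**Step 1: size and queue length.** Let $s=CL^2\log^3n$ for a large constant $C$. Each processed node fires a binomial number of arcs with mean at most $1$. By the martingale form of the Chernoff bound, w.h.p. the queue has length at most $q=O(\sqrt{s\log n})$ during the first $s$ steps.

From a queue of length at most $q$, the expected number of further steps is at most $qL$. So the search ends within $2qL$ more steps with probability at least $1/2$. Since $s/(2qL)=\Omega(\sqrt C\log n)$, w.h.p. $|R|\le s$ and the queue never exceeds $q=\tilde O(L)$.

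**Step 2: a second-moment bound.** Fix a moment between processing steps with at most $q$ queued nodes, and condition on the past. Let $H'(z)$ be the sum of $p_e$ over the arcs into $z$ examined from then on while $z$ is undiscovered. We claim that
$$\mathbb E\sum_z\min\{H'(z),1\}^2\le192q.\tag{5}$$

Fix an undiscovered node $z$. Let $R^z$ be the set of nodes that would still be processed if every arc into $z$ were dead. This set is independent of the unexamined coins of the arcs into $z$. All its nodes are processed in the real search, and it contains every node whose processing begins while $z$ is undiscovered.

Condition on $R^z$. Let $h$ be the sum of the firing probabilities of the arcs from $R^z$ to $z$, and let $h_2$ be the sum of their squares. Put $\bar h=\min\{h,1\}$, and note that $H'(z)\le h$.

If one of these probabilities is at least $\bar h/4$, then $h_2\ge\bar h^2/16$. Otherwise the arcs split into two groups, each of total probability at least $\bar h/4$. Each group then contains a fired arc with probability at least $\bar h/8$. In both cases,
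$$\bar h^2\le64\big(h_2+\Pr[\text{at least two of these arcs fire}\mid R^z]\big).$$

If two arcs into $z$ fire, one of them is wasted. By (4), the probability terms therefore sum over $z$ to at most $q$ in expectation.

The terms $h_2$ sum to at most $\sum_x1/d_x$, taken over the non-isolated nodes $x$ processed from then on. The initially queued nodes contribute at most $q$. Any other $x$ was discovered along some edge. Because the graph is undirected, $x$ has an arc back along that edge. This arc fires with probability $1/d_x$ and is then wasted. By (4), these nodes contribute at most $q$ in expectation. This proves (5).

**Step 3: a high-probability bound.** Let $H$ be the vector $H'$ for the entire search, and let $\bar H=\min\{H,1\}$ coordinatewise. Divide the search into stages. A stage is completed after the first processed node at which its own capped vector has squared Euclidean norm at least $384q$.

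By (5), a stage that starts with at most $q$ queued nodes is completed with conditional probability at most $1/2$. So w.h.p. there are $O(\log n)$ stages. Processing one node raises the norm by at most $1$. Capping is subadditive, so the triangle inequality gives, w.h.p.,
$$\|\bar H\|_2^2=O(q\log^2n)=\tilde O(L).\tag{6}$$

**Step 4: intersections.** Each node is discovered at most once. By Lemma A.1, w.h.p. $H(z)=O(\log n)$ for all $z$, and hence $H\le O(\log n)\,\bar H$.

Fix $w\in[0,1]^V$. Apply Lemma A.1 to the variables $w(z)\,\mathbf 1\{e\text{ discovers }z\}$, one for each examined arc $e$ with head $z$. W.h.p.,
$$\sum_{z\in R}w(z)\le O(\log n)\big(1+\langle w,\bar H\rangle\big).\tag{7}$$

Taking $w=\mathbf 1_A$ and using (6) with Cauchy–Schwarz gives the bound on $|R\cap A|$.

For $|R\cap R'|$, write $\bar H_R$ and $\bar H_{R'}$ for the vectors of the two searches. Condition on $R'$ and apply (7) to $R$ with $w=\mathbf 1_{R'}$. Then condition on the search for $R$ and apply (7) to $R'$ with $w=\bar H_R$. Together with (6), this gives w.h.p.
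$$|R\cap R'|\le O(\log^2n)\big(1+\langle\bar H_R,\bar H_{R'}\rangle\big)=\tilde O(L).\qquad∎$$

**Lemma C.1.** In a normalized IC network, $\Pr[|R_a|\ge s]=O(s^{-1/2})$ for all $a$ and all $s\ge1$.

*Proof.* Mark each node independently with probability $g=1/s$. Let $\varphi\ge g$ be the largest probability that $R_x$ contains a mark, over nodes with $d_x\ge2$. If there is no such node, put $\varphi=g$.

For an arc $x\to z$, the node $z$ reaches a mark while avoiding $x$ with probability at most $\varphi$. This includes the case $d_z=1$, where the probability is $g$. Harris's inequality at a maximizing node $x$ gives
$$\varphi\le g+1-(1-\varphi/d_x)^{d_x}\le g+\varphi-\varphi^2/4.$$
Hence $\varphi\le2\sqrt g$. Every $R_a$ therefore contains a mark with probability at most $g+2\sqrt g$. That probability is also at least $(1-1/e)\Pr[|R_a|\ge s]$. ∎

*Proof of Lemma 3.10.* Let $\lambda=\lceil\log_2n\rceil+1$ and $\Delta=L/\lambda$. If $\Delta=O(1)$, both claims are immediate, since $\mathrm{OPT}\ge\min\{k,|V|\}\ge\min\{k,L\}$. So assume $\Delta$ is large.

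The sets $A_i=\{x:\rho(x)\ge L-i\Delta\}$, for $0\le i\le\lambda$, are nonempty and increasing. Choose $i<\lambda$ with $|A_{i+1}|\le2|A_i|$, and put $A=A_{i+1}$.

For $a\in A_i$, let $X_a$ be the number of nodes reached from $a$ by live paths inside $A$. In the search confined to $A$, live arcs leaving $A$ are wasted. By (4), their expected number is at most $1$. Each leads to at most $L-(i+1)\Delta$ further nodes in expectation. Thus $\rho(a)\le\mathbb EX_a+L-(i+1)\Delta$, which gives
$$\mathbb EX_a\ge\Delta.$$

By Lemma C.1, $\mathbb E[X_a\mathbf 1\{X_a<s\}]=O(\sqrt s)$. So $X_a=\Omega(\Delta^2)$ with probability at least $1/(2n)$. On the other hand, Lemma 3.9 gives $X_a\le|R_a\cap A|=\tilde O(\sqrt{|A|L})$ w.h.p. It follows that
$$|A|=\tilde\Omega(L^3),$$
and in particular $L=\tilde O(n^{1/3})$.

Let $s=\tilde O(L^2)$ be the size bound of Lemma 3.9, so that $\mathbb E[X_a\mathbf 1\{X_a\le s\}]\ge\Delta/2$. Draw $k$ random seeds from $A$. By (3),
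$$\mathrm{OPT}\ge\frac12\sum_{a\in A_i}\mathbb E\min\Big\{1,\frac{kX_a}{|A|}\Big\}\ge\frac{|A|\Delta}{8}\min\Big\{\frac1s,\frac k{|A|}\Big\}=\tilde\Omega(\min\{L^2,kL\}).\qquad∎$$

*Proof of Lemma 3.11.* This is the argument of [3]. For $\theta\in[1-1/\ell,1]$, let $\sigma^\theta$ be the spread with all probabilities multiplied by $\theta$. Let $\chi(\theta)=\max_z\sigma^\theta(z)$.

The live arcs pivotal for the event $R_a\cap S\ne\emptyset$ all lie on one simple live path, so they have distinct heads. For each such head $z$, the events "$a$ reaches $z$" and "$z$ reaches $S$" occur disjointly. Russo's formula and the BK inequality give
$$\frac{d}{d\theta}\sigma^\theta(S)\le2\sum_z\sigma^\theta(z)\Pr\nolimits_\theta[R_z\cap S\neq\emptyset]\le2\chi(\theta)\,\sigma^\theta(S).$$

Taking singletons shows that $\chi'\le2\chi^2$ at all but finitely many points. Since $\chi(1-1/\ell)\le\mathrm{OPT}_\tau\le10k\tau$, on the whole interval we have
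$$1/\chi\ge1/(10k\tau)-2/\ell\ge1/(20k\tau).$$
Integrating the first inequality gives $\sigma(S)\le e^{40k\tau/\ell}\sigma_\tau(S)=e^\epsilon\sigma_\tau(S)$. ∎

*Proof of Lemma 3.12.* A node update creates or deletes $T/\tau$ singleton samples in expectation.

For edge updates, a sample stores its nodes, all live arcs leaving them, and a spanning tree directed away from the root. Handle the two endpoints in turn. At endpoint $x$, let $d$ be the larger of its old and new degrees. Let $p_e,p'_e$ be the old and new probabilities of its arcs in $G_\tau$, taken to be zero for an absent arc. Then $\sum_e|p_e-p'_e|\le2/d$. As in Lemma 2.3, $\sigma_\tau(x)\le d+1$.

**Changing the arcs.** In each sample containing $x$, treat the arcs leaving $x$ independently.

- If $p'_e<p_e$, kill a live arc $e$ with probability $1-p'_e/p_e$.
- If $p'_e>p_e$, make a dead arc $e$ live with probability $(p'_e-p_e)/(1-p_e)$.

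The expected number of changes is at most $(T/\tau)(d+1)(2/d)=O(T/\tau)$.

The changes can be found in expected time $\tilde O(1)$. On an insertion, all old live arcs at $x$ have the same killing probability $1/d$, so geometric skips apply. The new arc is handled in the same way. On a deletion, the samples in which the deleted arc is live are read from a list. Every other arc becomes live with probability at most $1/(d-1)^2$. We propose (sample, arc) pairs at this rate and then use rejection sampling.

**Repairing a sample.** Mark the subtrees below killed tree arcs. For each marked node, scan its incoming live arcs until one with an unmarked tail is found. Search forward from the nodes that have such an arc, and reattach everything reached. Discard the remaining marked nodes together with their arcs.

The work is proportional to the number of marked nodes and the live arcs leaving them. W.h.p. each node has $O(\log n)$ such arcs.

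Then explore from the heads of newly live arcs, using fresh coins at nodes outside the sample. Given a sample, the arcs leaving outside nodes have their unconditioned law. So the distribution remains exact.

**Cost.** Let $L$ be the larger of its values in the old and new $G_\tau$. With the arcs leaving $x$ removed, the current network is contained in one of these two. A fresh exploration therefore visits at most $L$ nodes in expectation.

Suppose $y$ lies below a tree arc $e=(x\to z)$ in a sample with root $a$. Whichever spanning tree is stored, three events then occur disjointly: $a$ reaches $x$, the arc $e$ is live, and $z$ reaches $y$ while avoiding $x$. By the BK inequality, killing $e$ marks at most $\Pr[x\in R_a]\,(p_e-p'_e)\,L$ nodes of this sample in expectation.

Summing over samples and arcs, the expected work is $\tilde O(1+L/\tau)$. The expected number of live paths of length $i$ from a node of $G_\tau$ is at most $(1-1/\ell)^i$, so $L\le\ell=\tilde O(k\tau)$. Lemma 3.10 also gives $L=\tilde O(n^{1/3})$. ∎

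## D Missing proof from Section 4

*Proof of Theorem 4.3.* Take an instance of Theorem 4.2 with exponent $\delta/2$. We may assume that $t=N^{o(1)}$ and that all sets are nonempty. By duplicating each element $\lceil t\rceil$ times, we may also assume $|B|\ge t$ for all $B\in\mathcal B$.

Put $b=\lceil\log^2N\rceil$, $r=b^2$ and $q=b^3$.

**Links.** The graph consists of cliques whose sizes have the form $2^iq$. A *link* from a clique $X$ to a clique $Y$ with $|Y|\ge|X|/2$ joins every node of $X$ to $r$ nodes of $Y$, in round-robin order. Each node of $Y$ receives at most $2r$ of these edges.

Every clique will have at most two incoming and two outgoing links. So all degrees in $X$ lie between $|X|-1$ and $(1+o(1))|X|$.

Choose a small constant $\theta=\theta(c)>0$ and run an RR search inside $X$. While fewer than $\theta|X|$ nodes are discovered, each processed node discovers a binomial number of new ones, with mean at least $(1+c)/2$. Starting from $j$ nodes, the search can die out only at a step $j'\ge j$ with fewer than $j'$ new discoveries.

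By Chernoff bounds, the search reaches $\theta|X|$ nodes except with probability $O(e^{-\Omega(j)})$. From a single node it does so with probability $\Omega(1)$, since that node has any fixed number of children with constant probability.

Suppose $\theta|X|$ nodes of $X$ are reached. A node of $Y$ with $u\le2r$ link edges to them is then reached with probability at least $u/(2|X|)$, independently of the other nodes of $Y$. These probabilities sum to at least $\theta r/2$. So at least $b$ nodes of $Y$ are reached, except with probability $e^{-\Omega(b)}$.

Successive steps use disjoint arcs. Thus an RR search that reaches a $\theta$ fraction of one clique does the same along any fixed forward chain of polylogarithmically many links, except with probability $N^{-\omega(1)}$.

**Wires.** Let $Q$ be the smallest allowed size with $Q-1\ge2crq$. A *diode* is a chain of linked cliques of sizes $q,Q,Q/2,\dots,q$. Its first link has a live backward arc with probability at most $rq\cdot c/(Q-1)\le1/2$.

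A *wire* consists of $b$ diodes in series, and has polylogarithmic size. Except with probability $2^{-b}=N^{-\omega(1)}$, it contains a link with no live backward arc.

**The network.** A *junction* is a clique of size $q$ at which wires start or end.

- For each element $j$, build a balanced binary out-tree of junctions and wires. It has one leaf $(j,A)$ for each $A\in\mathcal A$ containing $j$.
- For each $A\in\mathcal A$, build a binary in-tree that merges the leaves $(j,A)$ into a target junction.
- For each element $j$, build a *reservoir*. This is a chain of linked cliques of sizes $M,M/2,\dots,q$, with $M$ chosen below. A link from its last clique to the root of $j$'s out-tree is called the *gate* of $j$.

For each $B\in\mathcal B$ in turn, update the graph so that exactly the gates of the elements of $B$ are present. Then read the algorithm's seed.

**Upper bound on influence.** Except with probability $N^{-\omega(1)}$, we can cut every wire at a link with no live backward arc. This leaves one piece for each junction, and live arcs between pieces go only forwards. A reservoir belongs to its root's piece if its gate is present, and is a separate component otherwise.

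Every junction has $O(m\log N)$ ancestors. So every node is reached from at most $\Gamma=m\cdot\mathrm{poly}(\log N)$ nodes outside the reservoirs. Let $M$ be the smallest allowed size with $M\ge\Gamma+1$. A reservoir has fewer than $2M$ nodes.

It follows that a node in the in-tree of $A$ has influence at most $2M|A\cap B|+M$. Every other node has influence at most $3M$.

Call a node a *witness* if it lies in the in-tree of some $A$ with $|A\cap B|\ge|B|/t$. This can be checked in time $N^{o(1)}$. Since $|B|\ge t$, every non-witness has influence at most $3M|B|/t$.

**Completeness.** Suppose $B\subseteq A$. For each $j\in B$, each of the $M$ nodes in the first clique of $j$'s reservoir reaches a $\theta$ fraction of $A$'s target with probability $\Omega(1)$. By averaging, some node of the target has influence $\Omega(M|B|)$. For a large enough constant $C=C(c)$, every $C/t$-approximate seed is therefore a witness.

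**Soundness.** In a NO instance there is never a witness.

We answer YES exactly when some returned seed is a witness. The numbers of nodes, edges and updates are all $N^{1+o(1)}$. Amortized time $O(n^{1-\delta})$ would thus decide the instance in expected time $N^{2-\delta+o(1)}$. Cutting off long runs and repeating a constant number of times gives a bounded-error algorithm, contradicting Theorem 4.2. ∎
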